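# An Instance-Wise Classification of Contextual Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual partial monitoring (PM), an agent sees a context, plays an action, and receives a signal that reveals only part of a hidden outcome. Known guarantees for general games with continuous contexts are worst-case, of order $\sqrt T$ on easy games and $T^{2/3}$ on hard games. We determine the optimal regret at a generic instance. The result covers every finite game and a class of smooth parametric models that includes the linear and logistic ones, with contexts drawn from a density on a $d$-dimensional cube. At a nontrivial learnable instance, the optimal rate is one of

$$\log T,\quad T^{1/3},\quad T^{2/5},\quad T^{3/7},\quad\dots,\quad T^{d/(2d+1)},\quad \sqrt T .$$

An inclusion between explicit subspaces decides which. Our upper and lower bounds match up to constants, and all these rates occur in the linear model. A single strategy attains the optimal rate at every generic identifiable instance, and no strategy improves on it outside a null set. In particular, hard games cost $O(\sqrt T)$ at almost every linear instance. In the logistic model the same holds for hopeless games, provided that distinct outcomes have distinct feedback columns.

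## 1 Introduction

Partial monitoring describes sequential decisions whose losses are not observed. In each round the agent plays an *action*, the environment draws an *outcome*, and the pair determines a *loss* and a *feedback* symbol. The agent sees only the symbol. Its *regret* is the loss it accumulates in excess of optimal play.

Finite games fall into four classes according to their minimax regret over $T$ rounds (Bartók et al., 2011; Lattimore & Szepesvári, 2019). Trivial games have no regret. Easy, hard and hopeless games have regret of order $\sqrt T$, $T^{2/3}$ and $T$.

In *contextual* PM, the outcome distribution depends on side information. Bartók & Szepesvári (2012) obtained regret $\tilde O(\sqrt T)$ on easy games under linear and logistic models. Heuillet et al. (2024) treated hard games with continuous contexts, with a bound of order $T^{2/3}$, and asked for sharper guarantees and for lower bounds. The same two exponents appear in linear PM (Kirschner et al., 2023) and with general function classes (Balagopalan et al., 2026).

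These exponents are optimal in the worst case. The instances that show this ignore the context and approach a tie between actions as $T$ grows. They do not tell us what a fixed problem costs. Without contexts, that cost is logarithmic in $T$ (Komiyama et al., 2015). With continuous contexts, a fixed problem has decision boundaries, and near-ties keep occurring along them forever. This leads to our question: ***what is the best regret achievable at a typical instance of a contextual game?***

**Contributions** 1) We assign a *level* to each generic instance and prove that it determines the local minimax regret up to constants. The lower bound also holds at almost every individual instance. 2) We construct a strategy, `TIE*`, that attains these rates without knowing the level, the horizon or the context distribution. It also retains the known worst-case guarantees up to logarithmic factors. 3) We classify games under the linear model, where the easy class splits in two and hard games drop to $\sqrt T$. We show that logistic side information makes hopeless games learnable. 4) We exhibit every intermediate rate in a game of escalating uncertain items to an annotator.

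## 2 Preliminaries on Partial Monitoring

### 2.1 Finite games with continuous contexts

A game has $N$ actions, $M$ outcomes, a loss matrix $\mathbf L\in[0,1]^{N\times M}$ with rows $L_a$, and a feedback matrix $\mathbf H$. Both matrices are known. We write $\Delta_M$ for the simplex of outcome distributions.

Contexts $x_t$ are i.i.d. from an unknown distribution $\mu$ on $\mathcal X=[0,1]^d$, where $d\ge1$. The density of $\mu$ is bounded above and below by positive constants. After seeing $x_t$, the agent plays $I_t$. An outcome $J_t\sim p(\theta,x_t)$ is drawn, and the agent observes $Y_t=\mathbf H[I_t,J_t]$.

**Outcome model** The unknown parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^m$ with nonempty interior. The known map $p:\Theta\times\mathcal X\to\Delta_M$ extends to a $C^\infty$ map on a neighborhood of its domain. For interior $\theta$ and all $x$, we assume that $p(\theta,x)$ has positive entries and that its derivative in $\theta$ has rank $M-1$.

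With $\bar x=(1,x)$, two real-analytic examples are:

- the *linear model* $p(\theta,x)=\theta\bar x$, where $\Theta$ consists of all matrices that map $\mathcal X$ into $\Delta_M$, viewed inside their affine hull;
- the *logistic model* $p(\theta,x)=\operatorname{softmax}(\theta\bar x)$, where $\Theta$ is a Frobenius ball around $0$ in the space of matrices whose rows sum to the zero vector.

**Regret** Put $\delta_{ab}(\theta,x)=(L_a-L_b)p(\theta,x)$. The *gap* of action $a$ is $\delta_a=\max_b\delta_{ab}$, and $\mathcal A(\theta,x)$ is the set of actions with zero gap. The regret is

$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\delta_{I_t}(\theta,x_t).$$

We write $\pi_{a,y}(\theta,x)$ for the probability that action $a$ produces symbol $y$. All gradients $\nabla$ are taken in $\theta$.

**Other relevant settings** Logarithmic regret under a margin condition is known for linear bandits with covariates (Goldenshluger & Zeevi, 2009, 2013; Bastani et al., 2021). A dichotomy between $\log T$ and $\sqrt T$, governed by whether optimal play is informative, appears in dynamic pricing (Broder & Rusmevichientong, 2012) and adaptive control (Ziemann & Sandberg, 2021; Liu, 2026). Our two extreme levels are PM counterparts of that idea. To our knowledge, the intermediate levels and the classification for arbitrary games are new.

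### 2.2 Structure of partial monitoring games

**Definition 2.1** (Cells and neighbors, after Bartók et al., 2012). The *cell* $\mathcal C_a\subseteq\Delta_M$ is the set of distributions under which $a$ is optimal. An action is *Pareto-optimal* if its cell has dimension $M-1$, and *degenerate* if its cell is nonempty and of lower dimension. Pareto-optimal actions $i,j$ are *neighbors* if $\dim(\mathcal C_i\cap\mathcal C_j)=M-2$. We then set $N^+_{ij}=\{a:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_a\}$.

**Definition 2.2** (Signal matrices, after Bartók et al., 2012). The matrix $S_a$ has one row for each symbol of action $a$, indicating the outcomes that produce it. A pair $\{i,j\}$ is *observable from* a set $B$ of actions if $L_i-L_j$ lies in the span of the rows of the matrices $S_a$, $a\in B$.

**Easy, hard and hopeless games** Consider a game with at least one neighbor pair. It is *easy* if each neighbor pair is observable from $N^+_{ij}$. It is *hopeless* if some neighbor pair is not observable from the set of all actions. Otherwise it is *hard*. We call an easy game *Pareto-observable* if the Pareto-optimal members of $N^+_{ij}$ always suffice.

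**Definition 2.3** (Codimension). Set $k_a=M-1-\dim\mathcal C_a$ if $\mathcal C_a$ meets the relative interior of $\Delta_M$, and $k_a=\infty$ otherwise.

## 3 Towards an instance-wise classification

### 3.1 The level of an instance

We compare the directions that the agent must learn with those that it can observe cheaply.

**Definition 3.1** (Level). For $k=0,\dots,d$, let

$$
\begin{aligned}
\mathcal T(\theta)&=\operatorname{span}\{\nabla\delta_{ab}(\theta,x):\ x\in\mathcal X,\ a,b\in\mathcal A(\theta,x)\},\\
\mathcal I_k(\theta)&=\operatorname{span}\{\nabla\pi_{a,y}(\theta,x):\ x\in\mathcal X,\ a\in\mathcal A(\theta,x),\ k_a\le k,\ \text{all }y\},\\
\mathcal I_\infty(\theta)&=\operatorname{span}\{\nabla\pi_{a,y}(\theta,x):\ \text{all }x,a,y\}.
\end{aligned}
$$

The *level* $\kappa(\theta)$ is the least $k\in\{0,\dots,d,\infty\}$ such that $\mathcal T(\theta)\subseteq\mathcal I_k(\theta)$. If there is no such $k$, then $\theta$ is *confounded*. If $\mathcal T(\theta)=\{0\}$, then $\theta$ is *tie-free*.

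The rates attached to the levels are

$$\Lambda_0(T)=\log T,\qquad \Lambda_k(T)=T^{k/(2k+1)}\ \ (1\le k\le d),\qquad \Lambda_\infty(T)=\sqrt T .$$

A heuristic explains the exponents. An action of codimension $k$ has gap at most $w$ on a fraction $w^k$ of the contexts. Playing it there costs $Tw^{k+1}$ and yields $Tw^k$ observations. These locate the boundaries with squared error $1/(Tw^k)$, which costs $w^{-k}$ over $T$ rounds. The two costs balance at $w=T^{-1/(2k+1)}$.

**Definition 3.2** (Regular parameters). For a set $J$ of actions, let $W_J=\operatorname{span}\{L_a-L_b:a,b\in J\}$. An interior parameter $\theta$ is *transversal* if the following holds at every $z\in\mathcal X$: for each nonzero $\lambda\in W_{\mathcal A(\theta,z)}$, some coordinate $i$ has $0<z_i<1$ and $\partial_{x_i}\lambda p(\theta,z)\ne0$. It is *regular* if, in addition, the dimensions of all the spaces $\mathcal I_k$ and $\mathcal T+\mathcal I_k$ are constant near $\theta$.

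**Proposition 3.3.** *Regular parameters form an open dense set, on which the level is locally constant. If the model is real-analytic, this set has full Lebesgue measure.*

The proof is in Appendix A.

### 3.2 The `TIE` strategy

We first suppose that $\theta$ is known to lie in a small closed ball $U$ of regular parameters of level $k$. Algorithm 1, tie-informed elimination, keeps the actions whose estimated gap is below a width. The width depends on the codimension of the action.

The update uses a vector $F(\theta';\hat\theta)$ of feedback probabilities predicted by $\theta'$, averaged over finitely many patches of contexts. For finite $k$, each patch lies where the corresponding action is optimal according to $\hat\theta$. Appendix B.1 defines this vector and its estimate $\hat F$.

> **Algorithm 1: `TIE`$(U,k)$**
>
> Let $\hat\theta$ be the center of $U$. For phases of length $n=2,4,8,\dots$:
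>
> 1. Set $\varepsilon^2=n^{-(k+1)/(2k+1)}$, or $\varepsilon^2=n^{-1/2}$ if $k=\infty$.
> 2. If $k<\infty$, set $w_a=\varepsilon^{2/(k_a+1)}$ when $1\le k_a\le k$, and $w_a=0$ otherwise. If $k=\infty$, draw a common width in each round, equal to $1$ with probability $\varepsilon^2$ and to $0$ otherwise.
> 3. In each round, play uniformly from $\{a:\delta_a(\hat\theta,x_t)\le w_a\}$.
> 4. Compute $\hat F$ from the data of the phase. Replace $\hat\theta$ by a minimizer of $|F(\theta';\hat\theta)-\hat F|$ over $\theta'\in U$.

**Regret analysis** The agent may never learn $\theta$, since its data need only be informative along $\mathcal I_k$. Moreover, that subspace and the sets to be sampled both move with $\theta$. We show that motion orthogonal to $\mathcal I_k$ leaves every decision boundary exactly in place. The update is then a noisy contraction of the error in the boundaries (Appendix B). The lower bound moves orthogonally to the previous space in the chain (Appendix C).

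**Theorem 3.4** (Classification). *Let $\theta^\circ$ be regular. For every sufficiently small closed ball $U$ centered at $\theta^\circ$, as $T\to\infty$,*

$$
\inf_{\text{strategies}}\ \sup_{\theta\in U}R_T(\theta)\ \asymp\
\begin{cases}
0&\text{if $\theta^\circ$ is tie-free},\\
T&\text{if $\theta^\circ$ is confounded},\\
\Lambda_{\kappa(\theta^\circ)}(T)&\text{otherwise}.
\end{cases}
$$

Here $\asymp$ hides only factors independent of $T$.

### 3.3 Instantiating `TIE*`

To dispense with the ball $U$, the feedback must rule out distant parameters that call for different decisions. Let

$$D(\theta,\theta')^2=\sum_{a,y}\int_{\mathcal X}\big(\pi_{a,y}(\theta,x)-\pi_{a,y}(\theta',x)\big)^2dx .$$

**Definition 3.5** (Identifiability). Two parameters are *twins* if $D$ vanishes between them and they have the same gap functions for all actions with $k_a<\infty$. A parameter $\theta$ is *identifiable* if, for each neighborhood $U$ of $\theta$, every $\theta'\in\Theta$ with small enough $D(\theta,\theta')$ has a twin in $U$.

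By compactness, this holds whenever no other parameter generates the same feedback distributions.

The strategy `TIE*` spends $O(\log T)$ rounds certifying a ball, and then runs `TIE` on it (Appendix D). If certification fails, it runs an arbitrary fallback strategy.

**Theorem 3.6** (Almost-everywhere optimality).

1. *For every strategy, $\limsup_T R_T(\theta)/\Lambda_{\kappa(\theta)}(T)>0$ at almost every regular $\theta$ that is neither tie-free nor confounded. At almost every regular confounded $\theta$, $\limsup_T R_T(\theta)/T>0$.*
2. *A regular identifiable $\theta$ is never confounded, and at every such $\theta$, `TIE*` has $R_T(\theta)=O(\Lambda_{\kappa(\theta)}(T))$.*
3. *If the fallback has regret at most a nondecreasing function $\bar R(T)$ on all of $\Theta$, then `TIE*` also has $\sup_\Theta R_T=\tilde O(\bar R(T)+\sqrt T)$.*

The null set in part 1 is unavoidable, since a strategy can be tailored to one parameter. Lower bounds of this form go back to Le Cam (1953) and Rissanen (1984).

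## 4 The linear and logistic settings

The results of this section are proved in Appendix E.

### 4.1 The linear model

**Theorem 4.1.** *In the linear model, every interior parameter of an easy or hard game is identifiable. The largest rate of Theorem 3.4 that occurs on a set of positive measure is given by the last column below.*

| Game | Classical minimax rate | Largest generic rate |
|---|---|---|
| easy, Pareto-observable | $\sqrt T$ | $\log T$ |
| easy, not Pareto-observable | $\sqrt T$ | $T^{1/3}$ |
| hard | $T^{2/3}$ | $\sqrt T$ |
| hopeless | $T$ | $T$ |

Apple Tasting is Pareto-observable, so its rate is $\log T$.

In the Label Efficient game, the agent either predicts a binary label under zero-one loss without feedback, or pays $\alpha\in(0,1]$ to see the label. At almost every parameter with ties, the optimal rate is $\log T$ for $\alpha<1/2$, $T^{1/3}$ for $\alpha=1/2$, and $\sqrt T$ for $\alpha>1/2$. Indeed, the query is the only informative action, and its codimension is $0$, $1$ or $\infty$ respectively.

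### 4.2 The logistic model

A nonlinear model can tie unobserved probabilities to observed ones. Identification through functional form is familiar in econometrics (Poirier, 1980). For the softmax it overrides the classical observability conditions.

**Theorem 4.2.** *Suppose that whenever two columns of $\mathbf H$ coincide, the corresponding columns of $\mathbf L$ differ by a constant. Then almost every parameter of the logistic model is identifiable. Hence `TIE*` has regret $O(\sqrt T)$ at almost every parameter, even if the game is hopeless.*

For example, let the outcome be two bits. In each round the agent guesses their parity under zero-one loss and inspects one bit of its choice. At almost every parameter with ties, the optimal rate of this game is $T$ in the linear model and $\log T$ in the logistic model.

## 5 Use-case: escalating uncertain items to an annotator

Without degenerate actions, $\mathcal I_0=\mathcal I_d$ and only the levels $0$ and $\infty$ occur. Abstention is a natural source of degenerate actions.

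**Problem formulation** An item has $k+1$ binary labels. For each label, a classifier predicts $0$, predicts $1$, or abstains. A correct prediction costs $0$, an error costs $1$, and an abstention costs $1/2$. The loss is the average over the labels. If the classifier abstains on at least $k$ labels, an annotator reveals all the labels. Otherwise there is no feedback. We call this the *$k$-escalation game*.

**Proposition 5.1.** *Let $1\le k\le d$. In the linear model, the $k$-escalation game has a nonempty open set of regular identifiable parameters of level $k$. The optimal rate there is $T^{k/(2k+1)}$.*

The proof is in Appendix E. Together with the Label Efficient game, this shows that all $d+2$ rates occur in dimension $d$.

## 6 Conclusion

With continuous contexts, the generic cost of a game depends on the codimension at which optimal actions reveal the decision boundaries. This gives infinitely many rates between $\log T$ and $\sqrt T$, and one strategy attains them all.

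Our constants depend on the instance and may diverge near irregular parameters. The logistic result relies on exact specification of the model, and we make no claim that `TIE*` is computationally efficient. Exact leading constants and the rates at irregular parameters are not addressed.

## A Geometry of ties

Throughout the appendices, $U$ is a small closed ball centered at $\theta^\circ$. Positive constants $c,C$ may depend on the game, the model, $\theta^\circ$ and the density bounds of $\mu$. They are uniform over $U$ and remain valid when $U$ shrinks. The radius of $U$ never depends on $\mu$.

### A.1 Charts

Fix a transversal $\theta^\circ$ and a context $z$, and let $J=\mathcal A(\theta^\circ,z)$. Choose a basis $\lambda_1,\dots,\lambda_r$ of $W_J$ among the differences $L_a-L_b$ with $a,b\in J$. Choose $\xi_a\in\mathbb R^r$ such that $L_a-L_b=\sum_i(\xi_a-\xi_b)_i\lambda_i$ for $a,b\in J$. Put $u_i=\lambda_ip(\theta,x)$.

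Transversality provides $r$ coordinates of $x$, each in $(0,1)$ at $z$, with respect to which the Jacobian of $u$ is invertible. Let $v$ denote the other $d-r$ coordinates. The inverse function theorem gives

$$x=\psi_\theta(u,v),$$

where $\psi$ is smooth in $(\theta,u,v)$, and analytic if the model is. Restrict $u$ to a small closed Euclidean ball around $0$. Restrict $v$ to the intersection of $[0,1]^{d-r}$ with a small closed cube around $v(z)$.

For $\theta$ near $\theta^\circ$, the map $\psi_\theta$ is uniformly bi-Lipschitz on this domain. Its image lies in $\mathcal X$ and contains a fixed relative neighborhood of $z$. On the image, actions outside $J$ have gap at least $c$, and

$$\delta_a(\theta,\psi_\theta(u,v))=\max_{b\in J}\langle\xi_a-\xi_b,u\rangle\qquad(a\in J).\tag{1}$$

The right side does not depend on $\theta$. Let $K_a$ be the polyhedral cone on which it vanishes. By compactness, finitely many charts cover $\mathcal X$ for all $\theta\in U$.

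The forms $\lambda_i$ are independent and vanish at $p(\theta^\circ,z)$. They therefore map the affine hull of $\Delta_M$ onto $\mathbb R^r$. Near $p(\theta^\circ,z)$, the cell $\mathcal C_a$ is the preimage of $K_a$ under this map. Hence

$$k_a=\operatorname{codim}K_a\le r\le d\qquad(a\in J).\tag{2}$$

The $K_a$ are normal cones of the polytope $\operatorname{conv}\{\xi_b:b\in J\}$. Thus its vertices correspond to Pareto-optimal actions and its edges to neighbor pairs. The edge directions of a polytope span its direction space, so

$$W_J\text{ is spanned by the }L_i-L_j\text{ for which }[\xi_i,\xi_j]\text{ is an edge.}\tag{3}$$

By the rank assumption, a tie between different loss rows contributes a nonzero vector to $\mathcal T$. So if $\theta^\circ$ is tie-free, all charts have $r=0$. Since $\mathcal X$ is connected, one action is then optimal on all of $U\times\mathcal X$. This proves the tie-free case of Theorem 3.4.

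### A.2 Proof of Proposition 3.3

The charts show that transversality is an open condition.

Fix a set $J$ of actions, a basis $(\lambda_i)$ of $W_J$, and the relative interior $G$ of a face of $\mathcal X$. By the rank assumption, $(\theta,x)\mapsto(\lambda_ip(\theta,x))_i$ is a submersion at each of its zeros in $\operatorname{int}\Theta\times G$. The parametric transversality theorem (Guillemin & Pollack, 1974) then states that, for almost every $\theta$, zero is a regular value of $x\mapsto(\lambda_ip(\theta,x))_i$ on $G$. There are finitely many pairs $(J,G)$, so almost every parameter is transversal.

By (1), on $U$ the space $\mathcal I_k(\theta)$ is spanned by vectors $\nabla\pi_{a,y}(\theta,\psi_\theta(u,v))$ whose index set does not depend on $\theta$. An analogous description holds for $\mathcal T+\mathcal I_k$. Each dimension in Definition 3.2 is therefore the rank of a fixed family of smooth vector functions.

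Such a rank is lower semicontinuous and bounded, so it is locally constant on an open dense set. In the analytic case, take a minor of maximal size that is not identically zero on $U$. It vanishes only on a null set, and the rank is locally constant elsewhere.

Finally, $\mathcal T\subseteq\mathcal I_k$ holds exactly when $\dim(\mathcal T+\mathcal I_k)=\dim\mathcal I_k$. So the level is locally constant at regular parameters. ∎

The argument also shows that each $\mathcal I_k$ has a smooth basis near a regular parameter.

### A.3 Basic estimates

We measure how far $\theta'$ displaces the boundaries of $\theta$ by

$$e(\theta,\theta')=\max\{|\delta_{ab}(\theta',x)|:\ x\in\mathcal X,\ a,b\in\mathcal A(\theta,x)\}.$$

**Lemma A.1.** *For small enough $U$ and all $\theta,\theta'\in U$, the following hold. Gaps are taken under $\theta$ unless indicated otherwise.*

1. *Let $Z$ be the set of contexts at which $a$ and $b$ are both optimal, allowing $a=b$. Every $C^1$ function $g$ on $\mathcal X$ satisfies $|g|\le\max_Z|g|+C\|g\|_{C^1}(\delta_a+\delta_b)$, where $\max_\emptyset=0$.*
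2. *For $w>0$ and $0\le k\le\min(k_a,d)$, we have $\mu(\delta_a\le w)\le Cw^k$ and $\mu(0<\delta_a\le w)\le Cw$.*
3. *$\delta_a(\theta,x)\le2\delta_a(\theta',x)+2e(\theta,\theta')$.*

*Proof.* For parts 1 and 2, work in one chart. Both are immediate if an action involved lies outside $J$, since its gap is then at least $c$.

For part 1, project $u$ onto $K_a\cap K_b$. Projection onto a convex cone does not increase the norm, so the new point stays in the chart. Hoffman's bound (1952) states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. By (1), the point therefore moves by at most $C(\delta_a+\delta_b)$, and it lands in $Z$.

For part 2, the same bound puts $\{\delta_a\le w\}$ within distance $Cw$ of the span of $K_a$, which has codimension $k_a$. Also, $0<\delta_a\le w$ puts $u$ in one of the slabs $0<\langle\xi_a-\xi_b,u\rangle\le w$.

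For part 3, take $b\in\mathcal A(\theta,x)$. Apply part 1 to $g=\delta_{ab}(\theta',\cdot)-\delta_{ab}(\theta,\cdot)$, whose $C^1$ norm is at most $C|\theta'-\theta|$. For small $U$ this gives

$$\delta_a(\theta',x)\ge\delta_{ab}(\theta',x)\ge\tfrac12\delta_a(\theta,x)-e(\theta,\theta').\qquad∎$$

## B Regret analysis of `TIE`

Let $\theta^\circ$ be regular, of level $k$, and not tie-free.

### B.1 The estimator

Choose triples $(a_j,y_j,z_j)$, with $z_j$ in the open cube, such that the vectors $\nabla\pi_{a_j,y_j}(\theta^\circ,z_j)$ form a basis of $\mathcal I_k(\theta^\circ)$. Write $\pi_j=\pi_{a_j,y_j}$.

For finite $k$, we also require that $k_{a_j}\le k$ and that $p(\theta^\circ,z_j)$ lie in the relative interior of $\mathcal C_{a_j}$. This is possible because, by (1), such contexts are dense among those where the action is optimal. Let $\psi^j$ be the chart at $z_j$, and let $r_j$ be its number of $u$-coordinates.

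In this chart, the cone $K_{a_j}$ has $0$ in its relative interior, so it is a subspace. It is then orthogonal to all the $\xi_{a_j}-\xi_b$, which span $\mathbb R^{r_j}$. Hence $K_{a_j}=\{0\}$ and $r_j=k_{a_j}$.

For $k=\infty$, we take $r_j=0$ and let $\psi^j$ be the identity.

Let $V_j\subset\mathbb R^{d-r_j}$ be a small closed cube centered at $v(z_j)$. In a phase of length $n$, divide it into $Q_j=\lceil n^{1/(4d)}\rceil^{d-r_j}$ equal subcubes. Let $\nu_j$ be the uniform distribution on their centers, and define

$$F_j(\theta';\hat\theta)=\int\pi_j\big(\theta',\psi^j_{\hat\theta}(0,v)\big)\,\nu_j(dv).$$

A *bin* is the product of $[-\gamma w_{a_j},\gamma w_{a_j}]^{r_j}$ with a subcube, read in the chart $\psi^j_{\hat\theta}$. When $r_j=0$, a bin is just a subcube. The constant $\gamma>0$ is small enough that bins lie in the chart and, for finite $k$, satisfy $\delta_{a_j}(\hat\theta,\cdot)\le w_{a_j}$.

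We use local polynomial regression (Stone, 1980). In each bin, take the rounds with $I_t=a_j$ and fit $\mathbb 1\{Y_t=y_j\}$ by least squares with a polynomial of degree at most $4d$ in $(u,v)$. Evaluate the fit at the center of the bin, returning $0$ if the design is singular. Let $\hat F_j$ be the average of these values over the bins, clipped to $[0,1]$.

### B.2 The observed averages determine the boundaries

**Lemma B.1.** *If $U$ and the cubes $V_j$ are small enough, then for all $\theta,\theta'\in U$ and all $n$,*

$$e(\theta,\theta')\le C\,|F(\theta';\theta)-F(\theta;\theta)|.$$

*Proof.* Let $I=\mathcal I_k(\theta^\circ)$. The space $\mathcal I_k(\vartheta)$ has a smooth basis near $\theta^\circ$. So there is a smooth family of linear maps $\Gamma(\vartheta):I^\perp\to I$, with $\Gamma(\theta^\circ)=0$, such that $h+\Gamma(\vartheta)h\perp\mathcal I_k(\vartheta)$ for all $h\in I^\perp$.

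Let $h$ be the projection of $\theta'-\theta$ onto $I^\perp$, and solve

$$\dot\vartheta_s=h+\Gamma(\vartheta_s)h,\qquad\vartheta_0=\theta,\qquad 0\le s\le1 .$$

If $U$ has small radius $\rho$, the path stays within $5\rho$ of $\theta^\circ$. We take $\rho$ small enough that regularity and Lemma A.1 hold on this larger ball. By construction,

$$\theta'-\vartheta_1\in I,\qquad \dot\vartheta_s\perp\mathcal I_k(\vartheta_s)\supseteq\mathcal T(\vartheta_s).$$

*The optimal actions are constant along the path.* The function $\partial_s\delta_{ab}(\vartheta_s,\cdot)$ vanishes wherever $a$ and $b$ are both optimal under $\vartheta_s$. Lemma A.1(1) gives $|\partial_s\delta_{ab}|\le C(\delta_a+\delta_b)$.

For fixed $x$, the map $s\mapsto\delta_a(\vartheta_s,x)$ is Lipschitz. At almost every $s$, its derivative equals $\partial_s\delta_{ab}$ for an optimal $b$. Thus $|\partial_s\delta_a|\le C\delta_a$. By Grönwall's inequality, $\delta_a(\vartheta_s,x)$ is zero for all $s$ or for none.

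In particular, $\delta_{ab}(\vartheta_1,x)=0$ whenever $a,b\in\mathcal A(\theta,x)$. Therefore

$$e(\theta,\theta')\le C|\theta'-\vartheta_1|.\tag{4}$$

*The averages are constant along the path.* Let $x=\psi^j_\theta(0,v)$. For finite $k$, action $a_j$ is optimal at $x$ under every $\vartheta_s$, so $\nabla\pi_j(\vartheta_s,x)\in\mathcal I_k(\vartheta_s)$. For $k=\infty$ this membership is automatic. In both cases $\partial_s\pi_j(\vartheta_s,x)=0$, and so $F(\vartheta_1;\theta)=F(\theta;\theta)$.

It follows that

$$F(\theta';\theta)-F(\theta;\theta)=B(\theta'-\vartheta_1),$$

where row $j$ of $B$ is an average of gradients of $\pi_j$ at points near $(\theta^\circ,z_j)$. The matrix with rows $\nabla\pi_j(\theta^\circ,z_j)$ is injective on $I$, and $B$ is arbitrarily close to it when $U$ and the $V_j$ are small. Hence $|B(\theta'-\vartheta_1)|\ge c|\theta'-\vartheta_1|$. Combine this with (4). ∎

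### B.3 Accuracy of the estimator

**Lemma B.2.** *Let the true parameter be $\theta\in U$. Conditionally on the history before a phase, $\mathbb E|\hat F-F(\theta;\hat\theta)|^2\le C\varepsilon^2$.*

*Proof.* Fix $j$. Set $\beta=\varepsilon^2$ if $k=\infty$. For finite $k$, set $\beta=w_{a_j}^{r_j}$ if $r_j\ge1$, and $\beta=1$ if $r_j=0$. In every case,

$$n\beta\ge\varepsilon^{-2}\ge\sqrt n .\tag{5}$$

For $1\le r_j\le k$, this follows from $\beta\ge\varepsilon^{2k/(k+1)}=n^{-k/(2k+1)}$. In that case we also have $w_{a_j}\le n^{-1/(2k+1)}$. Since $2k+1\le4d$, all bins have diameter at most $Cn^{-1/(4d)}$.

Rescale a bin to $[-1,1]^d$. In each round, the event that the context falls in the bin and $a_j$ is played has density at least $c\beta/Q_j$ in these coordinates. The expected Gram matrix of the monomials therefore has least eigenvalue at least $\zeta=cn\beta/Q_j$. By (5) and $Q_j\le Cn^{1/4}$, we have $\zeta\ge cn^{1/4}$.

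We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $q\times q$ matrices of norm at most $b$, whose mean has least eigenvalue at least $\zeta$. The bound states that the least eigenvalue of the sum is below $\zeta/2$ with probability at most $q\exp(-\zeta/(8b))$.

Consequently, outside an event of probability $Cn^{1/4}\exp(-cn^{1/4})\le C/n$, all the Gram matrices have least eigenvalue at least $\zeta/2$. Because of the clipping, the exceptional event contributes at most $C/n\le C\varepsilon^2$.

Condition on contexts and actions outside that event. Actions do not depend on feedback from the current phase, so the symbols remain independent with their original conditional laws. Each bin estimate is a weighted sum of indicators. Its weights $\omega_t$ reproduce polynomials of degree at most $4d$ and satisfy $\sum_t\omega_t^2\le C/\zeta$. The average over bins thus has variance at most

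$$C/(Q_j\zeta)\le C/(n\beta)\le C\varepsilon^2 .$$

On each bin, Taylor's theorem approximates the regression function by such a polynomial within $C/n$. Since $\sum_t|\omega_t|\le C\sqrt n$, the bias is at most $C/\sqrt n\le C\varepsilon$. Clipping cannot increase the error. ∎

### B.4 Regret decomposition

Let $\hat\theta^+$ be the updated estimate, and write $e=e(\theta,\hat\theta)$.

Suppose $r_j\ge1$. At $x=\psi^j_\theta(0,v)$, all actions of the chart's set $J$ are optimal under $\theta$. So each $u$-coordinate of $x$ under $\hat\theta$ is at most $e$ in absolute value. Hence

$$|\psi^j_{\hat\theta}(0,v)-\psi^j_\theta(0,v)|\le Ce .$$

When $r_j=0$, the left side is zero.

The function $\pi_j(\hat\theta^+,\cdot)-\pi_j(\theta,\cdot)$ has Lipschitz constant at most $C\rho$, where $\rho$ is the radius of $U$. By Lemma B.1 and the minimality of $\hat\theta^+$,

$$e(\theta,\hat\theta^+)\le C|F(\hat\theta^+;\hat\theta)-F(\theta;\hat\theta)|+C\rho e\le2C|\hat F-F(\theta;\hat\theta)|+\tfrac12e,$$

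once $\rho$ is small enough.

Let $\varepsilon_i$ be the value of $\varepsilon$ in phase $i$, and let $E_i$ be the $L^2$ norm of $e$ in that phase. Lemma B.2 gives $E_{i+1}\le C\varepsilon_i+E_i/2$. Since $\varepsilon_i\le\sqrt2\,\varepsilon_{i+1}$, induction gives $E_i\le C\varepsilon_i$.

By Lemma A.1(3), action $a$ is played only when its true gap is at most $2w_a+2e$. Lemma A.1(2) then bounds the regret of one round in three cases:

- An action with $w_a=0$ contributes at most $2e\,\mu(0<\delta_a\le2e)\le Ce^2$.
- An action with $1\le k_a\le k<\infty$ contributes at most $C(w_a+e)^{k_a+1}\le C(\varepsilon^2+e^2)$.
- For $k=\infty$, the event that the width is $1$ contributes at most $\varepsilon^2$.

Phase $i$ therefore costs at most $C2^i\varepsilon_i^2$. Summing over phases gives $\sup_U R_T\le C\Lambda_k(T)$ for $T\ge2$. This is the upper bound of Theorem 3.4. ∎

## C Lower bounds

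Let $\theta^\circ$ be regular and not tie-free. Define $\mathcal J(\theta)$ according to the level of $\theta^\circ$:

| Level of $\theta^\circ$ | $0$ | $1\le k\le d$ | $\infty$ | confounded |
|---|---|---|---|---|
| $\mathcal J$ | $\{0\}$ | $\mathcal I_{k-1}$ | $\mathcal I_d$ | $\mathcal I_\infty$ |

In every case $\mathcal T(\theta^\circ)\not\subseteq\mathcal J(\theta^\circ)$. Choose $h^\circ$ orthogonal to $\mathcal J(\theta^\circ)$ but not to $\mathcal T(\theta^\circ)$. Let $h(\theta)$ be the projection of $h^\circ$ onto $\mathcal J(\theta)^\perp$. This vector field is smooth by regularity, and its flow satisfies $\phi_\epsilon(\theta)=\theta+\epsilon h(\theta)+O(\epsilon^2)$.

### C.1 Separation

**Lemma C.1.** *For $\theta\in U$, small $\epsilon>0$ and $\theta'=\phi_\epsilon(\theta)$,*

$$\int\min_a\big[\delta_a(\theta,x)+\delta_a(\theta',x)\big]\,\mu(dx)\ge c\epsilon^2 .$$

*Proof.* By (3), there are a context $z$ and an edge $[\xi_i,\xi_j]$ in its chart such that $\gamma=\langle h^\circ,\nabla\delta_{ij}(\theta^\circ,z)\rangle\ne0$. Move $z$ slightly into the open cube, with $u$ in the relative interior of $K_i\cap K_j$, keeping $\gamma\neq0$. The optimal loss rows at the new point all lie on the segment $[L_i,L_j]$. Its chart has $r=1$ and $u=\delta_{ij}$. Exchanging $i$ and $j$ if needed, assume $\gamma>0$.

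For $x$ near $z$, we have $\delta_{ij}(\theta',x)\ge\delta_{ij}(\theta,x)+3\gamma\epsilon/4$. Consider the contexts near $z$ with

$$-\gamma\epsilon/2\le\delta_{ij}(\theta,x)\le-\gamma\epsilon/4 .$$

They have probability at least $c\epsilon$, and they satisfy $\delta_{ij}(\theta',x)\ge\gamma\epsilon/4$. At such a context, an action with $L_a=\alpha L_i+(1-\alpha)L_j$, $\alpha\in[0,1]$, satisfies

$$\delta_a(\theta,x)+\delta_a(\theta',x)\ge-(1-\alpha)\delta_{ij}(\theta,x)+\alpha\,\delta_{ij}(\theta',x)\ge\gamma\epsilon/4 .$$

Every other action has gap at least $c$ there. ∎

### C.2 Two-point bounds

Fix a strategy. Let $\mathrm{reg}_t(\theta)$ be its expected regret in round $t$. Let $\mathrm{KL}_t$ be the divergence between the laws of the first $t$ rounds under $\theta$ and $\theta'$. The context $x_t$ is independent of the past, so Lemma C.1 and Pinsker's inequality give

$$\mathrm{KL}_{t-1}\le\tfrac12\quad\Longrightarrow\quad \mathrm{reg}_t(\theta)+\mathrm{reg}_t(\theta')\ge c\epsilon^2 .\tag{6}$$

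Feedback probabilities are bounded away from zero near $\theta^\circ$. By the chain rule,

$$\mathrm{KL}_T\le C\,\mathbb E_\theta\sum_{t\le T}\sum_y\big(\pi_{I_t,y}(\theta',x_t)-\pi_{I_t,y}(\theta,x_t)\big)^2 .\tag{7}$$

Below, $\eta>0$ is a sufficiently small constant and $T$ is large.

**Level $0$.** We have $\mathrm{KL}_t\le C\epsilon^2t$. With $\epsilon^2=\eta/t$, (6) gives $\mathrm{reg}_t(\theta)+\mathrm{reg}_t(\theta')\ge c/t$.

**Level $1\le k\le d$.** If $k_a<k$, then $\langle h(\theta),\nabla\pi_{a,y}(\theta,\cdot)\rangle$ vanishes wherever $a$ is optimal. By Lemma A.1(1), its absolute value is at most $C\delta_a$. Each play of $a$ therefore contributes at most $C\epsilon^2\delta_a+C\epsilon^4$ to (7).

If $k_a\ge k$, each play contributes at most $C\epsilon^2\le C\epsilon^2(\mathbb 1\{\delta_a\le w\}+\delta_a/w)$, for any $w\in(0,1]$. Lemma A.1(2) now gives

$$\mathrm{KL}_T\le C\epsilon^2\big(Tw^k+R_T(\theta)/w\big)+C\epsilon^4T .$$

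Take $w=T^{-1/(2k+1)}$ and $\epsilon^2=\eta w^{k+1}$, and note that $Tw^{k+1}=\Lambda_k(T)$. If $R_T(\theta)\le\Lambda_k(T)$, then $\mathrm{KL}_T\le C\eta\le1/2$, and we may sum (6). So in either case,

$$R_T(\theta)+R_T(\theta')\ge c\Lambda_k(T).\tag{8}$$

**Level $\infty$.** By (2), every action that is optimal somewhere has $k_a\le d$. The bound $C\epsilon^2\delta_a+C\epsilon^4$ therefore applies to all actions. Thus $\mathrm{KL}_T\le C\epsilon^2R_T(\theta)+C\epsilon^4T$, and $\epsilon^2=\eta/\sqrt T$ gives (8) again.

**Confounded case.** The feedback distributions are constant along the flow, so $\mathrm{KL}_T=0$. For each fixed small $\epsilon$,

$$R_T(\theta)+R_T(\theta')\ge c\epsilon^2T .\tag{9}$$

### C.3 From pairs to almost every parameter

Let $E\subseteq U$ have Lebesgue measure $|E|>0$. The flow $\phi_\epsilon$ tends to the identity in $C^1$ as $\epsilon\to0$. Approximating $\mathbb 1_E$ in $L^1$ by continuous functions shows that $|E\cap\phi_\epsilon^{-1}(E)|\to|E|$. For small $\epsilon$, this intersection has measure at least $|E|/2$, and the Jacobian of $\phi_\epsilon$ is at least $1/2$.

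Consequently, any nonnegative function $G$ with $G+G\circ\phi_\epsilon\ge b$ on $U$ satisfies $\int_EG\ge b|E|/6$. Apply this to (8). At level $0$, apply it to each large $t$ and sum. We obtain

$$\frac1{|E|}\int_ER_T(\theta)\,d\theta\ge c_0\Lambda_k(T)\qquad\text{for }T\ge T_0(E).\tag{10}$$

The constant $c_0>0$ does not depend on $E$, and neither $c_0$ nor $T_0(E)$ depends on the strategy.

Taking $E=U$ in (10), or $\theta=\theta^\circ$ in (9), completes the proof of Theorem 3.4.

Suppose that $\limsup_TR_T/\Lambda_k(T)<c_0/2$ on a subset of $U$ of positive measure. Then, for some $T_1$, the set

$$E=\{\theta\in U:\ R_T(\theta)\le c_0\Lambda_k(T)/2\ \text{ for all }T\ge T_1\}$$

has positive measure. This contradicts (10).

In the confounded case, suppose that $R_T=o(T)$ on a set $E\subseteq U$ of positive measure. For small $\epsilon$, any point of $E\cap\phi_\epsilon^{-1}(E)$ contradicts (9).

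Countably many balls cover the regular set, which proves Theorem 3.6(1). ∎

## D Regret analysis of `TIE*`

**Identifiable parameters are not confounded.** Suppose that $\theta$ is regular, identifiable and confounded. Then $\theta'=\phi_\epsilon(\theta)$ has $D(\theta,\theta')=0$, so it has twins arbitrarily close to $\theta$. By continuity it is a twin of $\theta$. The two then have the same optimal actions, which contradicts Lemma C.1.

**The strategy.** Choose balls $U_1,U_2,\dots$ as in Theorem 3.4, whose interiors cover the regular unconfounded parameters. Each ball consists of regular parameters of one level. Its *local strategy* is `TIE`, or the constant optimal action if the ball is tie-free.

Let $\tilde U_j$ be the set of parameters with a twin in $U_j$. The regret bound on $U_j$ extends to $\tilde U_j$ up to a constant. Indeed, twins generate the same interaction, and their gaps can differ only for actions with $k_a=\infty$. Those gaps are at least $c$ on $U_j$ and at most $1$ everywhere.

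`TIE*` restarts in epochs of length $T_l=2^{2^l}$, $l\ge1$. Each epoch begins with stages $i=1,\dots,i_l$, where the constants $b_i$ and $i_l$ are chosen below. Stage $i$ proceeds as follows.

1. Play $\lceil b_i\log T_l\rceil$ uniformly random actions.
2. Let $\hat G(\theta')$ be the average over these rounds of $\sum_y(\mathbb 1\{Y_t=y\}-\pi_{I_t,y}(\theta',x_t))^2$.
3. Form $\mathcal K=\{\theta'\in\Theta:\hat G(\theta')\le\min_\Theta\hat G+2/i\}$.
4. If $\mathcal K\subseteq\tilde U_j$ for some $j\le i$, run the local strategy of the first such ball until the epoch ends.

If no stage succeeds, run the fallback until the epoch ends.

Let $G=\mathbb E\hat G$. The summands are bounded and uniformly Lipschitz in $\theta'$. By Hoeffding's inequality on a finite net, we can choose $b_i$, independently of $\mu$, $\theta$ and $l$, such that $\sup_\Theta|\hat G-G|\le1/i$ with probability at least $1-2^{-i}/T_l$.

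Let $i_l$ be the largest $i\le l$ that meets two conditions, or $0$ if there is none:

- $\sum_{j\le i}(b_j+1)\le l$;
- for each $j\le i$, the $j$-th local strategy has regret at most $l\sqrt T$ on $\tilde U_j$, for all $T$ and all context densities with values in $[1/i,i]$.

Appendix B shows that $i_l\to\infty$.

**The good event.** With probability at least $1-1/T_l$, the deviation bound holds in all stages of epoch $l$. The complementary event costs at most $1$ in expectation. Since $G(\theta')-G(\theta)\ge cD(\theta,\theta')^2$, on the good event we have

$$\theta\in\mathcal K\subseteq\{\theta':D(\theta,\theta')^2\le C/i\}.\tag{11}$$

**Proof of Theorem 3.6(2).** Let $\theta$ be regular and identifiable. Take a ball $U_{j^\star}$ with $\theta$ in its interior. By (11), on the good event some stage $i\le i^\star$ succeeds, where $i^\star$ does not depend on $l$. This holds in all but the finitely many epochs with $i_l<i^\star$.

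The selected ball is among $U_1,\dots,U_{i^\star}$ and contains a twin $\theta''$ of $\theta$. Its level is at most $\kappa(\theta)$, for the following reason. By identifiability, all parameters near $\theta''$ have twins in $U_{j^\star}$. So the local strategy of $U_{j^\star}$ has regret $O(\Lambda_{\kappa(\theta)}(T))$ uniformly near $\theta''$. The lower bound of Theorem 3.4 then forces $\kappa(\theta'')\le\kappa(\theta)$.

Up to time $T$, epoch $l$ thus costs $O\big(\log T_l+\Lambda_{\kappa(\theta)}(\min\{T,T_l\})\big)$. For $T\ge2$, every epoch that has begun has $\log T_l\le2\log T$. The sum over epochs is $O(\Lambda_{\kappa(\theta)}(T))$. ∎

**Proof of Theorem 3.6(3).** Statement (11) holds for every $\theta\in\Theta$. So on the good event, any selected ball contains a twin of $\theta$. Once $[1/i_l,i_l]$ contains the density bounds of $\mu$, epoch $l$ costs at most

$$1+l\log T_l+\max\{\bar R(T),\,l\sqrt T\}.$$

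There are $O(\log\log T)$ epochs. ∎

## E Partial monitoring games

### E.1 Proof of Theorem 4.1

**Identifiability.** Let $\Pi$ be the orthogonal projection onto the span of the rows of all signal matrices. This span contains the all-ones vector.

In an easy or hard game, the span contains $L_i-L_j$ for all neighbor pairs. The neighbor graph is connected, so the same holds for all Pareto-optimal pairs. A row with $k_a<\infty$ is a convex combination of Pareto-optimal rows, by the polytope description in Appendix A.1. Hence two parameters with the same $\Pi\theta$ are twins.

The quantity $D(\theta,\theta')^2$ is a positive definite quadratic form in $\Pi(\theta'-\theta)$. If it is small, then $\theta''=\theta+\Pi(\theta'-\theta)$ is close to $\theta$. It has the same column sums as $\theta$, so it lies in $\Theta$ when $\theta$ is interior. It is a twin of $\theta'$. Every interior parameter is therefore identifiable, and the rate is at most $\sqrt T$.

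**Upper bounds on the level.** Let $\theta$ be regular. By (3), $\mathcal T(\theta)$ is spanned by vectors $\nabla\delta_{ij}(\theta,x)$, where $i,j$ are neighbors that are both optimal at $x$. Every $a\in N^+_{ij}$ is then optimal at $x$ and has $k_a\le1$.

In an easy game, $\delta_{ij}$ is a fixed linear combination of the $\pi_{a,y}$ with $a\in N^+_{ij}$. So $\mathcal T\subseteq\mathcal I_1$. In a Pareto-observable game, only actions with $k_a=0$ are needed, so $\mathcal T\subseteq\mathcal I_0$.

**Lower bounds on the level.** Fix neighbors $i,j$ and a point $p^\circ$ in the relative interior of $\mathcal C_i\cap\mathcal C_j$. This point is interior to the simplex, and its optimal actions are exactly $N^+_{ij}$.

Consider the parameters for which $p(\theta,\mathcal X)$ lies in a small neighborhood of $p^\circ$ and $\delta_{ij}(\theta,\cdot)$ takes both signs. They form a nonempty open set. Under each of them, $i$ and $j$ are both optimal at some context, and only actions in $N^+_{ij}$ are ever optimal.

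Suppose the pair is not observable from a nonempty set $B$. Choose $q\in\mathbb R^M$ such that $S_aq=0$ for all $a\in B$ and $(L_i-L_j)q\ne0$. The entries of $q$ sum to zero, so adding $q$ to the intercept column is a valid direction in the parameter space. This direction is orthogonal to every $\nabla\pi_{a,y}$ with $a\in B$, but not to $\mathcal T$.

Take $B$ to be the Pareto-optimal members of $N^+_{ij}$, the set $N^+_{ij}$, or the set of all actions. These choices give $\mathcal T\not\subseteq\mathcal I_0$, $\mathcal T\not\subseteq\mathcal I_d$ and $\mathcal T\not\subseteq\mathcal I_\infty$ respectively. This proves the last three rows of the table. The first row follows because these parameters are not tie-free. ∎

### E.2 Proof of Theorem 4.2

If all columns of $\mathbf H$ coincide, then all parameters are twins and there is nothing to prove. Assume otherwise.

Write the rows of $\theta$ as $(b_j,\beta_j)\in\mathbb R\times\mathbb R^d$. For almost every $\theta$, the vectors $\beta_j-\beta_M$, $j<M$, are linearly independent over $\mathbb Q$. Fix such a $\theta$, and let $D(\theta,\theta')=0$.

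For a set $B$ of outcomes, put

$$P_B(x)=\sum_{j\in B}\exp\big(b_j+\langle\beta_j,x\rangle\big),$$

and define $P'_B$ likewise from $\theta'$. Let $B$ be the set of outcomes that produce a given symbol under a given action, with $B$ and $B^c$ nonempty. Equality of the feedback probabilities gives

$$P_B\,P'_{B^c}=P'_B\,P_{B^c}.\tag{12}$$

The slopes of $\theta$ and $\theta'$ generate an additive group isomorphic to $\mathbb Z^s$ for some $s$. Exponentials with distinct slopes are linearly independent on $\mathcal X$. So (12) is an identity between nonzero Laurent polynomials in $s$ variables. Their ring has unique factorization, and its units are the nonzero monomials.

Let $\operatorname{dir}(P)\subseteq\mathbb R^s$ be the span of the differences between exponents of $P$. The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. Therefore $\operatorname{dir}(PP')=\operatorname{dir}(P)+\operatorname{dir}(P')$.

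By rational independence, $\operatorname{dir}(P_B)$ and $\operatorname{dir}(P_{B^c})$ have dimensions $|B|-1$ and $|B^c|-1$, and they intersect only at $0$. Any common factor of $P_B$ and $P_{B^c}$ is thus a monomial. By (12), there is a Laurent polynomial $W$ with

$$P'_B=WP_B,\qquad P'_{B^c}=WP_{B^c}.$$

Since $P'_B$ has at most $|B|$ terms, $\dim\operatorname{dir}(P'_B)\le|B|-1$. This forces $\operatorname{dir}(W)\subseteq\operatorname{dir}(P_B)$. The same holds for $B^c$, so $W$ is a monomial.

Hence the rows of $\theta'$ are those of $\theta$, permuted within $B$ and within $B^c$, and shifted by a common vector. The shift is zero, because the rows of both matrices sum to zero. The permutation is unique, because the rows of $\theta$ are distinct. It therefore preserves every such set $B$, so it only permutes outcomes with identical feedback columns. By the hypothesis on $\mathbf L$, these permutations map every parameter to a twin.

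Finally, let $D(\theta,\theta_n)\to0$. Every convergent subsequence of $(\theta_n)$ tends to such a permutation of $\theta$. Undoing the permutation gives twins that converge to $\theta$. By compactness, $\theta$ is identifiable. ∎

**The parity game.** The four feedback columns are distinct, so Theorem 4.2 applies. At a regular parameter with ties, every action is optimal on an open set of contexts and has $k_a=0$. Analyticity in $x$ then gives $\mathcal I_0=\mathcal I_\infty$. In the logistic model, almost every such parameter is unconfounded and therefore has level $0$.

In the linear model, add $(1,-1,-1,1)$ to the intercept, with outcomes ordered $00,01,10,11$. This direction moves the ties and changes no feedback probability. So every such parameter is confounded.

### E.3 Proof of Proposition 5.1

Write outcomes as $o\in\{0,1\}^{k+1}$, and let $g_i(x)=\mathbb P(o_i=1\mid x)-1/2$. The loss separates over labels, and abstaining on label $i$ is optimal exactly when $g_i=0$. Thus $k_a$ is the number of abstentions in $a$. Actions with $k_a<k$ give no feedback, so $\mathcal I_{k-1}=\{0\}$.

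For small $\eta>0$, take

$$g_i(x)=\eta\big(x_i-\tfrac13\big)\ \ (i\le k),\qquad g_{k+1}(x)=\sum_{i\le k}g_i(x)-\tfrac\eta3 .$$

These marginals are realized by the interior linear parameter

$$p(\theta,x)_o=2^{-(k+1)}\Big(1+2\sum_{i\le k+1}(2o_i-1)\,g_i(x)\Big).$$

Setting any $k$ of the $g_i$ to zero gives a nonsingular linear system in $(x_1,\dots,x_k)$. The solutions are the point $(\tfrac13,\dots,\tfrac13)$ and the $k$ points obtained from it by changing one coordinate to $\tfrac23$. The other $d-k$ coordinates are free. We can therefore select $d+1$ affinely independent interior contexts, at each of which $k$ of the $g_i$ vanish. This property persists under small changes of $\theta$.

At each selected context, an action with exactly $k$ abstentions is optimal and reveals the outcome. A direction $h\perp\mathcal I_k$ must then satisfy $h\bar x=0$ at all these contexts, so $h=0$. Thus $\mathcal I_k$ is the whole space.

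There are ties, so $\mathcal T\ne\{0\}=\mathcal I_{k-1}$. The level is therefore exactly $k$ on an open set. Its regular points form a nonempty open set by Proposition 3.3. They are identifiable by Theorem 4.1, since a game with a fully revealing action is not hopeless. ∎
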